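\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E\,}

\title{A Short Proof for Truth-telling Reservations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wu, Zhang and Huberman on three
period reservations. For their range of parameters, it says that a
risk-neutral user does best by reserving early and reporting his true
probability of use in both reporting periods, and that the coordinator's
expected revenue covers the early price of the expected usage. The proof
writes the user's payment as his usage plus two squared forecast errors.
Postponing the reservation then turns out to cost, in every outcome, at
least as much as reporting zero at the start. No comparison between
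information structures is needed.
\end{abstract}

\section{Introduction}

Computing time, bandwidth and airline seats are cheaper to supply when
demand is known ahead of time. Customers, however, often know only how
likely they are to need them, and that likelihood changes as the date
approaches. A good reservation contract should persuade a customer to
state it early and to correct it later, while leaving a margin for the
party who carries the risk.

Wu, Zhang and Huberman \cite{wzh} designed such a contract. Their main
theorem states that in a three period market a risk-neutral user
reports early, revises his report, and is truthful both times, and that
the coordinator who sells the contract is profitable. The two period
version has since been studied by simulation and extended to the
brokerage of cloud services \cite{rc11, rc12}.

The proof in \cite{wzh} combines an analysis of the two period contract
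with four further lemmas. The hardest of these shows that the user does
not gain by waiting for better information. It computes the optimal
expected cost with and without waiting, turns their comparison into an
inequality between ratios, reduces that inequality by monotonicity to an
extreme information structure, and then verifies the extreme case. We
know of no other proof of the theorem.\footnote{All references to
\cite{wzh} are to the arXiv version. We have not consulted the journal
version.}

The truth-telling part of the problem belongs to a well-developed
subject. That a squared error penalty elicits a probability goes back to
Brier \cite{brier}, and is the basic example of a proper scoring rule
\cite{savage, gr}. Huberman, Wu and Zhang themselves completed the square
in the expected cost of a related two period contract \cite{hwz}. It is
also known that a positively weighted sum of strictly proper scores
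elicits a whole sequence of forecasts; see for example
\cite[Theorem~4.1]{rpp}. We use these ideas and do not claim them. They
concern a forecaster who reports at every date, and so leave open whether
the user prefers to wait. Ban \cite{ban} obtains prompt reports in
prediction markets by discounting scores over time, a device similar in
spirit to the late surcharge considered here.

This paper contributes the observation that waiting needs no analysis of
its own. Each alternative open to the user costs, outcome by outcome, at
least as much as some pair of reports under the contract. Not revising
amounts to repeating the first report. Waiting is no better than
reporting $0$, and buying outright is no better than reporting $1$.
A single identity for the cost of misreporting therefore settles all of
the user's choices at once.

We first rewrite the two period payment, and then prove the three period
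theorem for a range of parameters that contains the original one. The
complete proof consists of Lemma~\ref{lm:square} and the few lines
following Theorem~\ref{th:main}, and uses no outside result. The rest of
the paper treats extensions on which the theorem does not depend: more
periods, other late tariffs, and the coordinator's net profit when there
are many independent users.

\section{The Two Period Model}

A user may need one unit of a resource at a later date. Let $X=1$ if he
does and $X=0$ if he does not, and let $p=\E X$. In the two period
contract of \cite{wzh} he submits a number $q\in[0,1]$, and later pays
\begin{equation}
f(q)=1+\frac k2-kq+\frac{kq^2}2 \quad\text{if } X=1,
\qquad
g(q)=\frac{kq^2}2 \quad\text{if } X=0,
\end{equation}
where $k>0$ is a parameter. Write $s(q)$ for this random payment.

\begin{lemma}\label{lm:square}
For every $q\in[0,1]$,
\begin{align}
s(q)&=X+\frac k2(X-q)^2, \label{eq:s}\\
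\E(X-q)^2&=p(1-p)+(q-p)^2. \label{eq:square}
\end{align}
\end{lemma}

\begin{proof}
Eq.~(\ref{eq:s}) holds because $f(q)=1+\frac k2(1-q)^2$ and
$g(q)=\frac k2q^2$. Since $X^2=X$, both sides of Eq.~(\ref{eq:square})
equal $p-2pq+q^2$.
\end{proof}

Thus the user pays $1$ for the unit if he takes it, plus a multiple of
Brier's penalty for his forecast.

\section{A Multi Period Reservation}

\subsection{The information structure}

There are now three periods, and the need $X$ arises in period 3. The
provider sells a unit for $1$ in period 1, for $C>1$ in period 2, and for
$C^2$ in period 3. In period 2 the user observes a state $S$, after which
his probability of needing the unit changes from $p$ to
\begin{equation}
P=\mathbb E\,[X\mid S].
\end{equation}
He knows the joint distribution of $S$ and $X$ from the start, and
minimizes his expected cost. In \cite{wzh} the state takes two values,
so that $P$ is $p_{21}$ or $p_{22}$ in the notation used there. We allow
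any distribution of states.

\subsection{The three period coordinator game}

The user may submit a number $q_1\in[0,1]$ to a coordinator in period 1,
and a number $q_2\in[0,1]$ in period 2. The value of $q_2$, and whether
he submits it at all, may depend on $S$. If he has submitted anything, the
coordinator supplies the unit when it is needed and charges according to
Table~\ref{tb:pay}. This is Table~1 of \cite{wzh}, with the choice
$(f_1,g_1)=(f,g)$ and $(f_2,g_2)=(Cf,Cg)$ under which the theorem is
stated there. The number $\alpha$ is called the friction parameter.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
only $q_1$ & only $q_2$ & both\\
\hline
$s(q_1)$ & $Cs(q_2)$ & $s(q_1)-\alpha Cs(q_1)+\alpha Cs(q_2)$\\
\hline
\end{tabular}
\caption{\label{tb:pay}What the user pays in period 3.}
\end{table}

Putting $q_2=q_1$ in the third column gives the first, so we regard a
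user who does not adjust as having submitted $q_2=q_1$. A user then has
three kinds of strategy. He can \emph{reserve} with a pair $(q_1,q_2)$.
He can \emph{wait}, that is, do nothing in period 1 and later either
submit $q_2$ or deal with the provider. Or he can \emph{buy outright} in
period 1. Randomizing only averages the costs of these strategies, and
we identify reports that agree with probability one.

As in \cite[Eq.~(10) and Lemma~6]{wzh}, the coordinator is called
\emph{profitable} if he expects to collect at least $p$, which is the
period 1 price of the user's expected consumption.
Section~\ref{sec:cash} relates this to his actual purchases.

\begin{theorem}\label{th:main}
Suppose $0<k\le\min\{2(C-1),2\}$ and $\alpha\in(0,1/C)$. It is optimal
for the user to submit $q_1=p$ in period 1 and to adjust it to $q_2=P$ in
period 2. Every other pair of reports costs strictly more in expectation.
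So does waiting if $p>0$, and so does buying outright if $p<1$. The
coordinator expects to collect at least $p$, and strictly more if
$0<p<1$.
\end{theorem}

\begin{proof}
Let $a=(1-\alpha C)k/2$ and $b=\alpha Ck/2$. Both are positive, and
$a+b=k/2$. By Eq.~(\ref{eq:s}), a user who reserves pays
\begin{equation}\label{eq:bill}
B(q_1,q_2)=X+a(X-q_1)^2+b(X-q_2)^2.
\end{equation}
Apply Eq.~(\ref{eq:square}) to the first square, and apply it
conditionally on $S$ to the second. This gives
\begin{equation}\label{eq:regret}
\E B(q_1,q_2)=\E B(p,P)+a(q_1-p)^2+b\,\E(q_2-P)^2,
\end{equation}
so $(p,P)$ is the unique best pair of reports.

A user who waits pays either $Cs(q_2)\ge CX$, or a price of at least $C$
to the provider whenever he needs the unit. A user who buys outright pays
$1$. In every outcome,
\begin{equation}\label{eq:dominate}
CX\ge X+\frac k2X=B(0,0),
\qquad
1\ge X+\frac k2(1-X)=B(1,1).
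\end{equation}
By Eq.~(\ref{eq:regret}), these two strategies therefore cost at least
$ap^2$ and $a(1-p)^2$ more, respectively, than $(p,P)$.

Finally, Eqs.~(\ref{eq:bill}) and (\ref{eq:square}) give
$\E B(p,P)\ge p+ap(1-p)$.
\end{proof}

Theorem~1 of \cite{wzh} is the case in which $S$ takes two values and
$k\ge1$. The exceptions to strictness cannot be removed: if $p=0$ then
reserving and waiting can both be free, and if $p=1$ then reserving
truthfully and buying outright both cost $1$.

\begin{example}
Take $C=k=2$ and $\alpha=1/4$, so that $a=b=1/2$. Let $P$ be $0.2$ or
$0.8$ with equal probability. Reporting truthfully twice has expected
cost $0.705$, and reporting truthfully in period 1 only has expected cost
$0.75$. Even the false reports $(0,0)$, at an expected cost of $1$, beat
the best late contract, which costs $1.32$.
\end{example}

\noindent\underline{Remark:} The user also gains nothing by lying about
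$X$ in period 3. For any pair of reports, claiming the unit raises the
payment (\ref{eq:bill}) by
\[
1+a(1-2q_1)+b(1-2q_2)\in\left[1-\frac k2,\,1+\frac k2\right]
\subseteq[0,C].
\]
Hence it does not help to claim an unneeded unit, or to conceal a need
and buy from the provider after period 1. A user who waits pays at least
$CX$ whatever he claims.

\subsection{Multi period options}

The same argument covers the $m$-period options described without proof
in \cite[Section~3.4]{wzh}. There the user buys an option indexed by
$q_1$, and in each period $t=2,\dots,m-1$ may exchange a share
$\lambda_t=\beta^{t-1}$ of it for an option indexed by $q_t$. Here
$\beta>0$ is small enough that
$\lambda_1=1-\sum_{t=2}^{m-1}\lambda_t$ is positive. An option indexed by
$q$ costs $g(q)$ to acquire and $f(q)-g(q)$ to exercise, and exchanges
are settled at the difference in acquisition costs. The total payment is
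therefore
\begin{equation}
\sum_{t=1}^{m-1}\lambda_t s(q_t)
=X+\frac k2\sum_{t=1}^{m-1}\lambda_t(X-q_t)^2,
\end{equation}
with $q_t=q_1$ if no exchange is made in period $t$.

Let $P_t$ be the probability of $X=1$ given what the user knows in period
$t$, with $P_1=p$. By Eq.~(\ref{eq:square}), his expected payment exceeds
the truthful one by $\frac k2\sum_t\lambda_t\,\E(q_t-P_t)^2$. Reporting
$0$ throughout costs $(1+k/2)X$. So if $k\le2(C-1)$ and any unit obtained
by starting after period 1 costs at least $C$, he again gains nothing by
waiting.

\section{Mechanism Behavior}

Eq.~(\ref{eq:bill}) also answers two further questions: how far the
tariff can be changed before the user starts to wait, and whether the
coordinator's margin survives his late purchases. The proofs are in the
Appendix.

\subsection{The user's timing}

The payment table of \cite{wzh} is first introduced with separate
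parameters $k_1,k_2>0$ for the two periods, and is then specialized to
$k_2=Ck_1$ to ease the analysis. In the general table the early and late
contracts charge
\begin{equation}
s_1(q)=X+\frac{k_1}2(X-q)^2,\qquad s_2(q)=CX+\frac{k_2}2(X-q)^2,
\end{equation}
and a user who submits twice pays
$s_1(q_1)-\alpha s_2(q_1)+\alpha s_2(q_2)$. Comparison with a first report
of zero turns out to give the exact condition for early reporting.

\begin{lemma}\label{lm:general}
Suppose $0<\alpha\le1$ and $k_1>\alpha k_2$. Then $(p,P)$ is the unique
best pair of reports. It is at least as good as submitting only in period
2, for every information structure, if and only if
$k_1-\alpha k_2\le2(C-1)$.
\end{lemma}

\subsection{\label{sec:cash}The coordinator's problem}

Return to the setting of Theorem~\ref{th:main}, and consider $n$ truthful
users whose pairs $(S_i,X_i)$ are independent. The coordinator buys
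$H_1=\sum p_i$ units in period 1, adjusts his holdings to $H_2=\sum P_i$
in period 2, and delivers $U=\sum X_i$ units in period 3. He covers each
shortfall at the current price, and we assume that he recovers nothing
from a surplus. If $W$ is the users' total payment, his net profit is
\begin{equation}\label{eq:net}
\Pi_n=W-H_1-C(H_2-H_1)^+-C^2(U-H_2)^+.
\end{equation}
With few users the last two terms can outweigh his margin, which is why
profitability in \cite{wzh} is a statement about large populations. The
next lemma makes this precise in terms of $V_n=\sum_{i\le n}p_i(1-p_i)$.

\begin{lemma}\label{lm:cash}
Under these assumptions, with $a=(1-\alpha C)k/2$,
\begin{equation}
\E\Pi_n\ge aV_n-\frac{C+C^2}2\sqrt{V_n}.
\end{equation}
If $V_n\to\infty$, then $\liminf\Pi_n/V_n\ge a$ almost surely, and in
particular $\Pi_n\to\infty$ almost surely.
\end{lemma}

\section{Conclusion}

The three period contract charges a user for what he consumes and for the
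squared errors of his two forecasts. The positive weights on those errors
make a risk-neutral user truthful, and the errors themselves provide the
coordinator's margin. The two upper bounds on $k$ say that the extreme
reports $0$ and $1$ are already as good as waiting and buying outright.
Since truthful reports are at least as good as these, the theorem follows
without ever computing the value of the information that the user would
gain by waiting.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lm:general}]
The payment of a user who reserves is again given by
Eq.~(\ref{eq:bill}), now with $a=(k_1-\alpha k_2)/2>0$ and
$b=\alpha k_2/2>0$. Not adjusting is still the same as $q_2=q_1$. So
Eq.~(\ref{eq:regret}) holds and proves the first claim.

If $a\le C-1$, then since $b\le k_2/2$ we have, in every outcome,
\[
B(0,q_2)=(1+a)X+b(X-q_2)^2\le s_2(q_2),
\]
and submitting only in period 2 is no better than $(p,P)$. If $a>C-1$,
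let the state reveal the need, so that $P=X$. The best pair of reports
has expected cost $p+ap(1-p)$, while submitting only $q_2=X$ has expected
cost $Cp$. The latter is smaller when $p>0$ is close enough to $0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:cash}]
Write $v_i=p_i(1-p_i)$ and
\[
Y_i=P_i-p_i,\qquad Z_i=X_i-P_i,\qquad T_i=(X_i-p_i)^2-v_i.
\]
Each of these three sequences is independent with mean zero. Each term
has variance at most $v_i$, because
\[
\E Y_i^2+\E Z_i^2=(\E P_i^2-p_i^2)+(p_i-\E P_i^2)=v_i,
\qquad
\E T_i^2\le\E(X_i-p_i)^4\le v_i.
\]
Let $Y,Z,T$ denote their sums over $i\le n$. Eq.~(\ref{eq:bill}) gives
$W\ge U+aV_n+aT$, and $U-H_1=Y+Z$. Hence
\begin{equation}\label{eq:lower}
\Pi_n\ge aV_n+aT+Y+Z-CY^+-C^2Z^+.
\end{equation}
Now $\E Y^+=\frac12\E|Y|\le\frac12\sqrt{V_n}$, and likewise for $Z$.
Taking expectations proves the first claim.

For the second claim, discard the users with $v_i=0$, who contribute
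nothing to $\Pi_n$ or $V_n$. We use Kolmogorov's criterion
\cite[Chapter~12]{williams}: if $R_i$ are independent with mean zero,
$0<V_n\uparrow\infty$, and $\sum\E R_i^2/V_i^2<\infty$, then
$V_n^{-1}\sum_{i\le n}R_i\to0$ almost surely. It applies to all three
sequences, since
\[
\sum_{i\ge2}\frac{v_i}{V_i^2}
\le\sum_{i\ge2}\left(\frac1{V_{i-1}}-\frac1{V_i}\right)\le\frac1{V_1}.
\]
Dividing Eq.~(\ref{eq:lower}) by $V_n$ completes the proof.
\end{proof}

\end{document}
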